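# Layered Adaptive Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of AdaHedge and its successors multiply the logarithm of the number of actions by the difficulty of the hardest action. We show that this product can be avoided. We sort the actions into layers by the size of their current weights, and tune one learning rate per layer. On every loss sequence, the regret is at most of the order of the sum of the standard deviations accumulated in the layers, plus $\ln K$. This implies the usual first- and second-order bounds. For random losses, we let every action have its own relation between the mean and the variance of its excess loss, with no gap required. The algorithm attains the minimax expected regret for every such family of relations, up to a universal constant. When there are gaps, it also attains the minimax high-probability regret, jointly in the gaps, the horizon and the confidence level.

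## 1 Introduction

In decision-theoretic online learning [1], an agent repeatedly spreads a unit of probability over $K$ actions, which then receive losses in $[0,1]$. Its regret is its total loss minus the loss $L_T^*$ of the best action. Van Erven, Grünwald, Koolen and de Rooij [2, Theorems 5 and 9] showed that one algorithm, AdaHedge, can serve both hard and easy data. Its regret is always $O(\sqrt{L_T^*\ln K})$, up to lower-order terms. If the loss vectors are independent and one action beats all others in expectation by a fixed gap $\alpha$, its regret is $O(K+\ln(1/\delta))$ with probability $1-\delta$.

Both guarantees have since been strengthened. On individual sequences, $L_T^*$ can be replaced by the cumulative variance $V_T$ of the losses under the agent's weights [3, 4]. There are versions for excess losses and quantiles [5, 6, 7, 8], but against an unknown best action these still multiply the whole variance by $\ln K$. With a gap $\alpha$, the high-probability bound has been reduced to order $(\ln K+\sqrt{\ln K\ln(1/\delta)})/\alpha$, up to a slowly growing term [5, 10]. If $n$ actions are exempt from the gap condition, expected regret $O(\sqrt{T\ln n}+\ln(K)/\alpha)$ is possible [11, 12], and [12] refines this by weighing the individual gaps.

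A gap is not necessary, however. Suppose the excess loss $X$ of each action over the best one satisfies the Bernstein condition $\mathbb E[X^2]\le B\,\mathbb E[X]^\beta$. Then second-order algorithms have expected regret of order $(B\ln K)^{1/(2-\beta)}T^{(1-\beta)/(2-\beta)}$, up to iterated logarithms [9, 10].

To see what these bounds miss, take $\beta=1$. Suppose one action needs a large constant $B$, while the others have constants of order one and arbitrarily small gaps. The gap-based results say nothing useful, and the Bernstein result gives $B\ln K$. We show that the right answer is $B+\ln K$. If the exceptional action merely ties with the best one in expectation, the known bound is $\sqrt{T\ln K}$ and the right answer is $\sqrt T+\ln K$.

Our algorithm, *LayerHedge*, has no parameters and satisfies three guarantees.

1. **Every sequence** (Theorem 4). The regret is at most $4\sum_j\sqrt{V_T^j}+O(\ln K)$, where $V_T^j$ is the part of the variance incurred at weights near $e^{-j}$. This is never of larger order than $\sqrt{V_T\ln K}+\ln K$, and the factor $\sqrt{\ln K}$ disappears when the variance lies in a bounded number of layers.
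2. **Random losses without gaps** (Theorems 6 and 9). If action $k$ satisfies $\mathbb E[X^2]\le v_k(\mathbb E[X])$, the expected regret is $O(T\varepsilon)$. Here $\varepsilon$ solves $T\varepsilon^2=\sum_{k\ge2}v_{(k)}(\varepsilon)/k$, with the values sorted in decreasing order. No strategy can guarantee less than $T\varepsilon/32$.
3. **High probability** (Theorems 8 and 10). With gaps $\alpha_2\le\dots\le\alpha_K$, the long-run price of confidence is of exact order $\sqrt{\ln(1/\delta)\sum_k1/(k\alpha_k^2)}$. We also determine the rate for finite horizons and ties.

Tuning by the mixability gap comes from [2, 4], and was extended to general regularisers in [13]. Implicitly normalised weights come from [14]. Related devices are one learning rate per action [5], fixed non-entropic regularisers [12], and a single rate that responds to the current value of the regulariser [11, 15]. The new ingredients here are the rates attached to ranges of weights, and the rule that divides the mixability gap between them.

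**Outline.** Section 2 introduces weight-dependent learning rates. Section 3 gives the algorithm and its guarantee for individual sequences. Section 4 treats easy instances, and Section 5 gives matching lower bounds. The main probabilistic lemma is proved in Section 6, and Section 7 concludes. The longer proofs about gaps are in the Additional Material.

## 2 Tuning a Learning Rate per Layer

**Setting.** Let $K\ge2$. In round $t$ the agent chooses a probability vector $w_t$ and then sees $\ell_t\in[0,1]^K$. Write
$$L_t=\sum_{s\le t}\ell_s,\qquad L_t^*=\min_kL_t^k,\qquad R_T=\sum_{t\le T}w_t\cdot\ell_t-L_T^*.$$
The notation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$. We often use that, for integers $1\le n\le m$,
$$\tfrac12\ln\frac mn\le\sum_{k=n+1}^m\frac1k\le\ln\frac mn.\tag{1}$$

**Hedge with a weight-dependent rate.** Call $u_t^k=-\ln w_t^k$ the *depth* of action $k$. Let $\tau_t:[0,\infty)\to[4,\infty)$ be a step function with finitely many steps. We think of $1/\tau_t(u)$ as the learning rate at depth $u$. Put $G_t(u)=\int_0^u\tau_t$, and define the weights by
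$$G_t(u_t^k)=L_{t-1}^k-\lambda_t,\tag{2}$$
where $\lambda_t\le L_{t-1}^*$ makes them sum to one. There is exactly one such $\lambda_t$, because the sum increases continuously and strictly from $0$ to a value above $1$. A constant $\tau_t$ gives Hedge.

For a probability vector $p$, define the concave function
$$H_t(p)=\int_0^\infty\tau_t(u)\Big(\sum_k\min\{p^k,e^{-u}\}-e^{-u}\Big)\,du.\tag{3}$$
The bracket lies between $0$ and $\min\{1,Ke^{-u}\}$. For constant $\tau_t$, the function $H_t$ is $\tau_t$ times the Shannon entropy. Its $k$-th partial derivative is $G_t(-\ln p^k)$. Hence (2) says that $w_t$ attains the minimum in
$$\Phi_t(L)=\min_p\{p\cdot L-H_t(p)\}$$
at $L=L_{t-1}$.

**Layers and the mixability gap.** Let $J=\lceil\ln K\rceil+1$. For $j<J$, *layer* $j$ consists of the depths in $[j-1,j)$. Layer $J$ is $[J-1,\infty)$. Let $j_t^k$ be the layer containing $u_t^k$, and let $I_j$ be the set of depths within distance $1/4$ of layer $j$.

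Each layer has a nondecreasing account $\Delta_t^j$, with $\Delta_0^j=0$. We set
$$\tau_t(u)=4+\tfrac23\sum_{j=1}^J\Delta_{t-1}^j\,\mathbf 1\{u\in I_j\}.\tag{4}$$
The accounts will pay for the *mixability gap*
$$\delta_t=w_t\cdot\ell_t-\big(\Phi_t(L_t)-\Phi_t(L_{t-1})\big).$$

**Lemma 1.** *Let $a_t^k=w_t^k/(6+\Delta_{t-1}^{j_t^k})$. Then $\delta_t\le\min_{c\in\mathbb R}\sum_ka_t^k(\ell_t^k-c)^2$.*

*Proof.* Drop the subscript $t$ from $w,u,\lambda,a,\ell$. Let $\tilde w,\tilde u,\tilde\lambda$ solve (2) with $L_t$ in place of $L_{t-1}$. Then
$$G_t(\tilde u^k)-G_t(u^k)=\ell^k-(\tilde\lambda-\lambda).$$
Both weight vectors sum to one, so these differences are neither all positive nor all negative. Thus $\tilde\lambda-\lambda\in[0,1]$, and $\tau_t\ge4$ gives $|\tilde u^k-u^k|\le1/4$.

Let $F(p)=p\cdot L_{t-1}-H_t(p)$. This is a sum of functions of single coordinates, and its gradient at $w$ is $(\lambda,\dots,\lambda)$. For almost every $x$ between $w^k$ and $\tilde w^k$, its $k$-th second derivative is
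$$\frac{\tau_t(-\ln x)}x\ge\frac{4+\frac23\Delta_{t-1}^{j_t^k}}{e^{1/4}w^k}\ge\frac1{2a^k},$$
because $e^{1/4}\le4/3$. Therefore, for any $c$,
$$
\begin{aligned}
\delta_t&=(w-\tilde w)\cdot\ell-\big(F(\tilde w)-F(w)\big)\\
&\le\sum_k\Big[(w^k-\tilde w^k)(\ell^k-c)-\frac{(w^k-\tilde w^k)^2}{4a^k}\Big]\le\sum_ka^k(\ell^k-c)^2.\qquad\square
\end{aligned}
$$

## 3 The LayerHedge Algorithm

The bound in Lemma 1 is a weighted variance, so it can be written as a sum over pairs of actions. We charge the two members of each pair equally. With $a_t=\sum_ka_t^k$, let
$$g_t^k=\frac{a_t^k}{2a_t}\sum_ma_t^m(\ell_t^k-\ell_t^m)^2,\qquad\text{so that}\qquad\sum_kg_t^k=\min_c\sum_ka_t^k(\ell_t^k-c)^2.\tag{5}$$
Note that $g_t^k\le a_t^k/2\le w_t^k/12$.

> **LayerHedge.** Start with empty accounts. For $t=1,2,\dots$:
>
> 1. Form $\tau_t$ by (4) and play the weights (2).
> 2. Observe $\ell_t$ and compute the charges (5).
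> 3. For each layer $j$, set $\Delta_t^j=\Delta_{t-1}^j+\sum_{k:\,j_t^k=j}g_t^k$.

After expanding the square, the charges take $O(K)$ time to compute. Finding $\lambda_t$ is a monotone search in one variable.

The regret is controlled by the total $\Delta_T=\sum_j\Delta_T^j$. Put $M_T=4\ln K+2\Delta_T$.

**Lemma 2.** *LayerHedge satisfies $R_T\le M_T$.*

*Proof.* The agent's loss equals
$$\sum_{t\le T}\delta_t+\Phi_T(L_T)-\Phi_1(0)+\sum_{t<T}\big(\Phi_t(L_t)-\Phi_{t+1}(L_t)\big).$$
The first three terms are at most $\Delta_T$, $L_T^*$ and $4\ln K$, respectively. The bracket in (3) has integral at most $3/2$ over each $I_j$. For $j<J$ this follows from the length of $I_j$, and for $j=J$ from $K\le e^{J-1}$. Hence
$$\Phi_t(L_t)-\Phi_{t+1}(L_t)\le\sup_p\big(H_{t+1}(p)-H_t(p)\big)\le\Delta_t-\Delta_{t-1}.$$
Summing over $t$ finishes the proof. $\square$

Charging by pairs lets the analysis centre the losses anywhere, for instance at the loss of a best action that the algorithm does not know.

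**Lemma 3.** *For any $c\in\mathbb R$ and $\rho\in[0,1]^K$,*
$$\sum_kg_t^k\le2\sum_k(1-\rho^k)g_t^k+\sum_k\rho^ka_t^k(\ell_t^k-c)^2.$$

*Proof.* We have $1\le(1-\rho^k)+(1-\rho^m)+\rho^k\rho^m$. Multiply by $a_t^ka_t^m(\ell_t^k-\ell_t^m)^2/(2a_t)$ and sum over $k$ and $m$. The first two terms each give $\sum_k(1-\rho^k)g_t^k$. The third gives
$$\frac{\sum_k\rho^ka_t^k}{a_t}\,\min_{c'}\sum_k\rho^ka_t^k(\ell_t^k-c')^2,$$
and the fraction is at most one. $\square$

**Theorem 4.** *Take any loss sequence and any real numbers $c_1,\dots,c_T$, which may be chosen in hindsight. Let*
$$V_T^j=\sum_{t\le T}\ \sum_{k:\,j_t^k=j}w_t^k(\ell_t^k-c_t)^2.$$
*Then LayerHedge satisfies*
$$R_T\le M_T\le4\sum_{j=1}^J\sqrt{V_T^j}+5J.$$

*Proof.* Fix $b_1,\dots,b_J>0$. In round $t$, apply Lemma 3 with $\rho^k=\min\{1,\Delta_{t-1}^j/b_j\}$, where $j=j_t^k$. Then $\rho^ka_t^k\le w_t^k/b_j$, so
$$\Delta_T\le\sum_j\bigg[2\sum_{t\le T}\Big(1-\frac{\Delta_{t-1}^j}{b_j}\Big)_+(\Delta_t^j-\Delta_{t-1}^j)+\frac{V_T^j}{b_j}\bigg].$$
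The inner sum is a left Riemann sum, with mesh at most $1/12$, of a function that decreases from $1$ to $0$ and has integral $b_j/2$. It is therefore at most $b_j/2+1/12$. Optimising each $b_j$ gives $\Delta_T\le2\sum_j\sqrt{V_T^j}+J/6$. Now apply Lemma 2. $\square$

With $c_t=w_t\cdot\ell_t$, Cauchy–Schwarz gives the second-order bound $R_T\le4\sqrt{JV_T}+5J$. With $c_t=0$ it gives $R_T\le4\sqrt{J(L_T^*+R_T)}+5J$, and hence
$$R_T\le4\sqrt{JL_T^*}+25J.$$
These applications of Cauchy–Schwarz are tight only when the variance is spread evenly over the layers.

## 4 Easy Instances

We first record that an action of small depth cannot be far behind. By (2) and (4), if $t\le T$, $i\ge1$ and $u_t^k<i$, then
$$L_t^k-L_t^*\le1+G_t(i)\le1+(4+\Delta_T)\,i\le2iM_T.\tag{6}$$

For random losses, $\mathbb E_t$ denotes expectation given the past before round $t$. We label a reference action $1$ and write $X_t^k=\ell_t^k-\ell_t^1$. The algorithm is symmetric in the actions, so all labels belong to the analysis only.

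**Losses without gaps.** The following lemma, proved in Section 6, holds for every distribution of the losses.

**Lemma 5.** *Fix $\theta_2\ge\dots\ge\theta_K\ge1$ and $\delta\in(0,1)$. Let*
$$\Theta=\sum_{k=2}^K\frac{\theta_k}k,\qquad\xi_t=\max_{k\ge2}\Big(\frac{\mathbb E_t[(X_t^k)^2]}{\theta_k}-\mathbb E_t[X_t^k]\Big)_+.$$
*With probability at least $1-\delta$, for all $T$,*
$$R_T\lesssim\Theta+\sqrt{\Theta\Big(\sum_{t\le T}\xi_t+\theta_2\ln\frac3\delta\Big)}.$$

Call $v:[0,1]\to[0,1]$ a *variance function* if it is concave, nondecreasing and satisfies $v(x)\ge x$. Given variance functions $v_2,\dots,v_K$, consider the condition
$$\mathbb E_t[X_t^k]\ge0\quad\text{and}\quad\mathbb E_t[(X_t^k)^2]\le v_k\big(\mathbb E_t[X_t^k]\big)\qquad\text{for all }t\text{ and }k\ge2.\tag{7}$$
For each $\varepsilon$, sort the values of these functions as $v_{(2)}(\varepsilon)\ge\dots\ge v_{(K)}(\varepsilon)$. For $T\ge\ln K$, define $\varepsilon_T\in(0,1]$ by
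$$T\varepsilon_T^2=\sum_{k=2}^K\frac{v_{(k)}(\varepsilon_T)}k.\tag{8}$$
There is a unique solution. Indeed, the right side divided by $\varepsilon$ is continuous, nonincreasing and at least $1/2$ on $(0,1]$, and it is at most $\ln K$ at $\varepsilon=1$.

**Theorem 6.** *Assume (7), and let $T\ge\ln K$ and $\delta\in(0,1)$. With probability at least $1-\delta$, LayerHedge satisfies*
$$\max_{t\le T}R_t\lesssim T\varepsilon_T+\sqrt{T\,v_{(2)}(\varepsilon_T)\ln(3/\delta)}.$$
*In particular, $\mathbb E[\max_{t\le T}R_t]\lesssim T\varepsilon_T$.*

*Proof.* Take $\theta_k=v_k(\varepsilon_T)/\varepsilon_T\ge1$, relabelled in decreasing order. Monotonicity and concavity give $v_k(x)\le\theta_k(x+\varepsilon_T)$, so $\xi_t\le\varepsilon_T$. By (8), $\Theta=T\varepsilon_T$. Lemma 5 now gives the first claim. For the second, integrate the tail and use $v_{(2)}(\varepsilon_T)\le2T\varepsilon_T^2$. $\square$

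For example, suppose the actions satisfy Bernstein conditions with exponent $\beta\in[0,1]$ and constants $B_2\ge\dots\ge B_K\ge1$. Taking $v_k(x)=\min\{1,B_kx^\beta\}$ gives
$$\mathbb E[R_T]\lesssim\Big(\sum_{k\ge2}\frac{B_k}k\Big)^{\frac1{2-\beta}}T^{\frac{1-\beta}{2-\beta}}.$$
The bounds of [9, 10] have $B_2\ln K$ in place of the sum. Theorem 6 also allows the exponent to differ between actions, as in the second example of the introduction.

**Diverging losses.** To obtain the sharp dependence on $\delta$ when there are gaps, we bound the contribution of each group of actions deterministically. For a set $S$ of actions, let $\Gamma(S)$ be the sum $\sum_j\sqrt{V_T^j}$ with only the actions in $S$ counted. It is monotone and subadditive in $S$.

**Lemma 7.** *Let $S$ be nonempty and $h=\lceil\ln(|S|+1)\rceil$.*

*(a) If $c_t=0$ for all $t$, then $\Gamma(S)\lesssim\sqrt{h(L_T^*+M_T)}$.*

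*(b) Let $c_t\in[0,1]$, $\alpha\in(0,1]$ and $z\ge0$. If $L_t^k-L_t^*\ge\alpha t-z$ for all $k\in S$ and $t\le T$, then $\Gamma(S)\lesssim h/\alpha+\sqrt{hz/\alpha}$.*

Now let $0=\alpha_1\le\alpha_2\le\dots\le\alpha_K\le1$, and assume that
$$\mathbb E_t[X_t^k]\ge\alpha_k\qquad\text{for all }t\text{ and all }k\text{ with }\alpha_k>0.\tag{9}$$
Nothing is assumed about the other actions. With $1/0=\infty$, define
$$A_n=\sum_{k>n}\frac1{k\alpha_k},\qquad D_n=\sum_{k>n}\frac1{k\alpha_k^2},$$
$$\mathcal B(L,\delta)=\min_{1\le n\le K}\Big\{\sqrt{L\ln n}+\ln n+A_n+\sqrt{D_n\ln(1/\delta)}\Big\}.$$

**Theorem 8.** *Assume (9) and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, LayerHedge satisfies $R_T\lesssim\mathcal B(L_T^*,\delta)$ for all $T$.*

Lemma 7 and Theorem 8 are proved in the Additional Material. The choice $n=K$ gives the worst-case rate of [2, Theorem 5], and $n=1$ sharpens [2, Theorem 9]. For instance, with one small gap $\alpha$ and all other gaps constant, the price of confidence is $(1/\alpha+\sqrt{\ln K})\sqrt{\ln(1/\delta)}$. In [5, 10] the terms $1/\alpha$ and $\sqrt{\ln K}$ are multiplied.

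## 5 Lower Bounds

In this section the strategy may know all parameters of the problem, except which action carries which label.

**Theorem 9.** *Let $v_2,\dots,v_K$ be variance functions and $T\ge\ln K$. For every strategy there are independent loss vectors that satisfy (7) under some labelling, and for which $\mathbb E[R_T]\ge T\varepsilon_T/32$.*

We use a version of the block construction of [16], with blocks of unequal length. For $d\le\log_2K$, identify $2^d$ of the actions with the strings in $\{0,1\}^d$, and fix a string $x$. Time runs through phases $p=d,d-1,\dots,1$ of lengths $T_p$. In phase $p$, the *live* actions are the strings that agree with $x$ in bits $p+1,\dots,d$. After the last phase only $x$ is live, and it has loss $0$. Actions that are not live have loss $1$.

We give $x$ label $1$. The $2^{p-1}$ strings that die at the end of phase $p$ get labels $2^{p-1}+1,\dots,2^p$.

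*Proof of Theorem 9.* Let $\varepsilon=\varepsilon_T$ and $d=\lfloor\log_2K\rfloor$. Order the functions so that $v_2(\varepsilon)\ge\dots\ge v_K(\varepsilon)$. Put
$$\nu_p=v_{2^p}(\varepsilon)\in[\varepsilon,1],\qquad T_p=\lceil\nu_p/(2\varepsilon^2)\rceil.$$
In phase $p$, bit $p$ splits the live actions into the *right* half, which contains $x$, and the *wrong* half. Independently in each round, the right and wrong halves receive the losses
$$(0,1),\quad(1,0),\quad(0,0)\qquad\text{with probabilities}\qquad\frac{\nu_p+\varepsilon}2,\quad\frac{\nu_p-\varepsilon}2,\quad1-\nu_p.$$

We check (7). Actions in the right half have $X_t^k=0$. In the wrong half, $X_t^k$ has mean $\varepsilon$ and second moment $\nu_p\le v_k(\varepsilon)$. Actions that are not live have $X_t^k\in\{0,1\}$, so their second moment equals their mean. That mean is at least $(1+\varepsilon)/2\ge\varepsilon$.

Draw $x$ uniformly, and condition on its bits above $p$. The earlier phases carry no information about $x_p$. The two possible laws $P_0,P_1$ of one round of phase $p$ have affinity
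$$\sum\sqrt{P_0P_1}=1-\nu_p+\sqrt{\nu_p^2-\varepsilon^2}\ge1-\varepsilon^2/\nu_p.$$
For $s\le T_p-1$ rounds, the affinity is therefore at least $1-s\varepsilon^2/\nu_p\ge1/2$. By Cauchy–Schwarz, the product laws satisfy $\sum\min\{P_0^s,P_1^s\}\ge\frac12(\frac12)^2$. So in each round of the phase, the expected weight on the right half is at most $\frac12\sum\max\{P_0^s,P_1^s\}\le15/16$.

Each round of a phase thus adds at least $\varepsilon/16$ to the expected regret against $x$, and later rounds add a nonnegative amount. Grouping the terms of (8) dyadically gives $\sum_p\nu_p\ge T\varepsilon^2$, so the phases cover at least $T/2$ of the first $T$ rounds. The claim holds on average over $x$, and hence for some $x$. $\square$

Theorem 8 is sharp as well. The proof of the next result is in the Additional Material.

**Theorem 10.** *There are universal constants $c,\delta_0>0$ with the following property. Let $\alpha_K\le1/8$, $\delta\le\delta_0$ and $T\ge64\ln(K/\delta)$. For every strategy there are independent loss vectors that satisfy $\mathbb E[X_t^k]\ge\alpha_k$ for all $t,k$ under some labelling, and a round $t^*\le T$, such that*
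$$\Pr\big(R_{t^*}\ge c\,\mathcal B(T,\delta)\big)>\delta.$$

## 6 Proof of Lemma 5

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$. The first step bounds variance by regret, as in [5, 9]. The second shows that the few hardest actions contribute little to deep layers.

**Bounding the variance.** Let $\eta=1/(5\theta_2)$, $Y_t^1=0$, and $Y_t^k=(X_t^k)^2/(2\theta_k)-X_t^k$ for $k\ge2$. Then $|Y_t^k|\le\frac32|X_t^k|$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_t[e^{\eta Y_t^k}]\le1+\eta\xi_t-\eta\Big(\frac1{2\theta_k}-\frac{9\eta}4\Big)\mathbb E_t[(X_t^k)^2]\le e^{\eta\xi_t}.$$
By convexity, the same final bound holds for $w_t\cdot Y_t$.

Apply Ville's inequality at level $\delta/3$ to $\exp(\eta\sum_t(w_t\cdot Y_t-\xi_t))$, and at level $\delta/k^2$ to the corresponding process for each $k\ge2$. These levels sum to less than $\delta$. Outside the exceptional events, fix any $T$ and put
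$$\Xi=\sum_{t\le T}\xi_t,\qquad N=M_T+\Xi+\theta_2\ln(3/\delta).$$
Since $\sum_{t\le T}w_t\cdot X_t\le R_T\le M_T$, we obtain
$$U:=\sum_{t\le T}\sum_{k\ge2}\frac{w_t^k(X_t^k)^2}{\theta_k}\le10N.\tag{10}$$
For all $k\ge2$ and $t\le T$, we also obtain
$$\sum_{s\le t}(X_s^k)^2\le2\theta_2\big(L_t^k-L_t^*+\Xi+5\theta_2\ln(k^2/\delta)\big).\tag{11}$$

**Summing over depths.** Use Theorem 4 with $c_t=\ell_t^1$. For $i\ge1$, consider the pairs $(t,k)$ with $t\le T$, $k\ge2$ and $u_t^k\in[i-1,i)$. Let $W_i$ be the sum of $w_t^k(X_t^k)^2$ over these pairs, and let $U_i$ be their contribution to $U$. Subadditivity of the square root gives $\sum_j\sqrt{V_T^j}\le\sum_i\sqrt{W_i}$.

The actions $k\ge e^{i/2}$ contribute at most $\bar\theta_iU_i$ to $W_i$. Here $\bar\theta_i=\theta_{\lceil e^{i/2}\rceil}$, with $\theta_k=0$ for $k>K$. We claim that $\sum_i\bar\theta_i\le4\Theta$. Both sides are linear in the nonincreasing sequence $\theta$, so it suffices to check $\theta_k=\mathbf 1\{k\le n\}$. The left side is then at most $2\ln n$, and (1) applies.

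For an action $k<e^{i/2}$, apply (11) and (6) in the last round $t\le T$ in which its depth lies in $[i-1,i)$, if there is one. This gives $\sum_{s\le t}(X_s^k)^2\lesssim i\theta_2N$. At such depths its weight is at most $e^{1-i}$. Together these actions therefore contribute $\lesssim ie^{-i/2}\theta_2N$ to $W_i$.

By Cauchy–Schwarz, (10) and $\theta_2\le2\Theta$,
$$\sum_i\sqrt{W_i}\lesssim\sqrt{\Theta U}+\sqrt{\theta_2N}\sum_i\sqrt i\,e^{-i/4}\lesssim\sqrt{\Theta N}.$$
Also $J\lesssim\Theta$ by (1). Theorem 4 now yields
$$M_T\lesssim\Theta+\sqrt{\Theta M_T}+\sqrt{\Theta\big(\Xi+\theta_2\ln(3/\delta)\big)}.$$
Solving for $M_T$ proves the lemma. $\square$

## 7 Conclusion and Future Work

Tuning one learning rate per layer keeps the worst-case rate of AdaHedge and makes the regret depend on how many actions there are at each level of difficulty. Up to universal constants, the result is minimax optimal in expectation for all variance functions. With gaps it is minimax optimal in probability, over the range of Theorem 10.

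Several questions remain. Our leading constant in front of $\sqrt{V_T\ln K}$ is $4$ for large $K$, against $2$ in [4], and unlike [4] we use the range of the losses. We do not claim that the dependence on $\delta$ in Theorem 6 is optimal. Finally, our lower bounds use losses that are independent but not identically distributed, as the setting of [2] allows. Better rates may be possible for i.i.d. losses.

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.

[2] T. van Erven, P. Grünwald, W. M. Koolen and S. de Rooij. Adaptive Hedge. *NIPS*, 2011.

[3] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[4] S. de Rooij, T. van Erven, P. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

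[5] P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[6] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[7] Y. Freund, N. J. A. Harvey, V. S. Portella, Y. Qi and Y.-X. Wang. A second order regret bound for NormalHedge. arXiv:2602.08151, 2026.

[8] H. Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.

[9] W. M. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NIPS*, 2016.

[10] J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 20, 2019.

[11] B. Bilodeau, J. Negrea and D. M. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 51, 2023.

[12] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

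[13] F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716, 2018.

[14] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[15] S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. *COLT*, 2024.

[16] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

## A Additional Material

### Proof of Lemma 7

Note that $1\le h\le J$. Let $W_0$ be the sum of $w_t^k(\ell_t^k-c_t)^2$ over the pairs with $t\le T$, $k\in S$ and depth below $h$. For $s\ge1$, let $W_s$ be the same sum for depths in $[h+s-1,h+s)$. Every weight in $W_s$ is then at most $e^{1-s}/|S|$. Cauchy–Schwarz and subadditivity give
$$\Gamma(S)\le\sqrt{hW_0}+\sum_{s\ge1}\sqrt{W_s}.\tag{12}$$

(a) The sum $W_0$ is at most the agent's loss, and hence at most $L_T^*+M_T$. For each action, apply (6) in the last round in which it contributes to $W_s$. This gives $W_s\le e^{1-s}(L_T^*+2(h+s)M_T)$. Substitute these bounds into (12).

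(b) If layer $j$ carries total weight $q$ in round $t$, its account grows by at most $q/(2(6+\Delta_{t-1}^j))$. The square of the account therefore grows by at most $q$, so $\sum_j(\Delta_t^j)^2\le t$.

At most $h+1$ of the sets $I_j$ meet $[0,h]$, each in length at most $3/2$. Hence $G_{t+1}(h)\le4h+\sqrt{2ht}$. Every depth lies in at most two sets $I_j$, so $\tau_{t+1}\le4+\sqrt t$.

Suppose some $k\in S$ has depth below $h+s$ in round $t+1\le T$, where $s\ge0$. Then (2) gives
$$\alpha t-z\le G_{t+1}(h+s)\le(s+1)\big(4h+\sqrt{2ht}\big)\le4h(s+1)+\frac{\alpha t}2+\frac{h(s+1)^2}\alpha.$$
Thus $t+1\le(s+1)^2N$, where $N=2z/\alpha+11h/\alpha^2$. It follows that $W_0\le N$ and $W_s\le e^{1-s}(s+1)^2N$. By (12), $\Gamma(S)\lesssim\sqrt{hN}$. $\square$

### Proof of Theorem 8

For $r\ge0$, let $\gamma_r=2^{-r}$ and $S_r=\{k:\gamma_r\le\alpha_k<2\gamma_r\}$. Keep only the nonempty groups. Their largest labels $n_r=\max S_r$ are distinct and at least $2$. For $k\in S_r$, define
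$$y_t^k=\frac{\gamma_r}3\sum_{s\le t}\Big(\frac{\gamma_r}2-X_s^k\Big),\qquad Y_r=\max_{k\in S_r}\sup_{t\ge0}y_t^k,\qquad Z_r=(Y_r-3\ln n_r)_+.$$

**The groups share one confidence budget.** Take any collection of groups and one action $k_r$ from each. Since the $\gamma_r$ are distinct powers of two, $(\sum\gamma_r)^2\le3\sum\gamma_r^2$. Hoeffding's lemma states that $\ln\mathbb E[e^X]\le\mathbb E[X]+b^2/8$ when $X$ lies in an interval of length $b$. It gives
$$\ln\mathbb E_t\Big[\exp\sum_r\big(y_t^{k_r}-y_{t-1}^{k_r}\big)\Big]\le-\frac16\sum_r\gamma_r^2+\frac1{18}\Big(\sum_r\gamma_r\Big)^2\le0.$$

This holds for every subcollection. So $\exp\sum_ry_t^{k_r}$ remains a supermartingale if each $y^{k_r}$ is stopped separately, when it first exceeds $z_r+3\ln n_r$ for given $z_r\ge0$. Ville's inequality and a union bound over the choices of $k_r$ yield
$$\Pr(Z_r>z_r\text{ for all }r\text{ in the collection})\le\prod_rn_r^{-2}e^{-z_r}.$$
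Write $e^{Z_r/2}=1+\int_0^\infty\frac12e^{z/2}\mathbf 1\{Z_r>z\}\,dz$ and expand the product over all groups. This gives
$$\mathbb E\Big[\exp\Big(\tfrac12\sum_rZ_r\Big)\Big]\le\prod_r(1+n_r^{-2})<2.$$
Hence $\sum_rZ_r\le2\ln(2/\delta)$ with probability at least $1-\delta$. We work on this event.

**Adding up the groups.** For $k\in S_r$ we have $L_t^k-L_t^*\ge\gamma_rt/2-3Y_r/\gamma_r$. By Lemma 7(b),
$$\Gamma(S_r)\lesssim2^r\ln n_r+2^r\sqrt{Z_r\ln n_r}.$$
Fix $T$, and fix $n$ with $A_n<\infty$. The actions are covered by $E=\{k:k\le n^2\}$ and the groups with $n_r>n^2$. For those groups, (1) gives $\ln n_r\le4\sum_{k=n+1}^{n_r}1/k$. Moreover, $n_r\ge k>n$ implies $2^r<2/\alpha_k$. So for $p=1,2$,
$$\sum_{r:\,n_r>n^2}2^{pr}\ln n_r\le4\sum_{k>n}\frac1k\sum_{r:\,n_r\ge k}2^{pr}\lesssim\sum_{k>n}\frac1{k\alpha_k^p}.$$
By Cauchy–Schwarz, these groups together contribute $\lesssim A_n+\sqrt{D_n\ln(1/\delta)}$.

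If $n=1$, choose $c_t=\ell_t^1$, so that $\Gamma(E)=0$. Otherwise choose $c_t=0$ and apply Lemma 7(a) to $E$. Since $J\lesssim\ln K\le\ln n+2A_n$, Theorem 4 gives in both cases
$$M_T\lesssim\sqrt{(L_T^*+M_T)\ln n}+\ln n+A_n+\sqrt{D_n\ln(1/\delta)}.$$
Solve for $M_T$ and minimise over $n$. $\square$

### Proof of Theorem 10

Let $\Lambda=\ln(1/\delta)$. We use the following consequence of Cauchy–Schwarz: if $\mathbb E[U]\ge2a>0$ and $\|U\|_2\le b$, then
$$\Pr(U\ge a)\ge(a/b)^2.\tag{13}$$

**Step 1: removing the horizon.** Put $e_k=\sqrt{\ln(k/\delta)/T}\le1/8$, and let $n$ be the largest index with $\alpha_n\le e_n$. Raise $\alpha_2,\dots,\alpha_n$ to $e_n$. This only strengthens the requirement on the losses. The new gaps are nondecreasing and satisfy $\alpha_k\ge e_k$ for $k\ge2$.

Let $A$ and $D$ denote $A_1$ and $D_1$ for the new gaps. By (1),
$$A+\sqrt{\Lambda D}\gtrsim A_n+\sqrt{\Lambda D_n}+\frac{\ln n+\sqrt{\Lambda\ln n}}{e_n}.$$
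The last term is at least $\sqrt{T\ln n}\ge\ln n$. It therefore suffices to force regret $\gtrsim A+\sqrt{\Lambda D}$ with the new gaps.

Let
$$d=\min\{\lfloor\log_2K\rfloor,\lfloor\Lambda/4\rfloor\},\qquad\beta_p=\alpha_{2^p},\qquad\sigma^2=\sum_{p=1}^d\beta_p^{-2},\qquad m=2^{d+1}.$$
The terms of $D$ with $k<m$ sum to at most $\sigma^2$. If there are other terms, then $\ln m\gtrsim\Lambda$, and they sum to at most $A/\alpha_m\le2A^2/\ln m$. Hence $\sqrt{\Lambda D}\lesssim\sigma\sqrt\Lambda+A$. We force regret of order $A$ and of order $\sigma\sqrt\Lambda$ on separate instances, and use whichever is larger.

**Step 2: regret of order $A$.** Let $\gamma_r=2^{-r}$ and $N_r=\#\{k:\alpha_k\le\gamma_r\}$. Consider the indices $r\ge3$ with $N_r\ge2$, and call $r$ *good* if $N_{r+1}\le N_r^{2/3}$. The last index is good. After an index that is not good, $2^r\ln N_r$ grows by a factor of at least $4/3$. Thus
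$$A\le2\sum_r2^r\ln N_r\le8\sum_{r\text{ good}}2^r\ln N_r.$$

Draw a uniform permutation $\pi$, and give action $\pi(k)$ independent Bernoulli losses with mean $\frac12+\alpha_k$. Let $q_t^k=\mathbb E[w_t^{\pi(k)}]$.

Consider two Bernoulli laws whose means lie in $[\frac12,\frac58]$ and differ by at most $\gamma_r$. Write their likelihood ratio as $1+\chi$. Under the law in the denominator, $\mathbb E[\chi]=0$, $|\chi|\le\frac13$ and $\mathbb E[\chi^2]\le\frac{64}{15}\gamma_r^2$. So the fourth moment of the ratio is at most $1+32\gamma_r^2$. Exchanging two labels $k,k'\le N_r$ and applying Hölder's inequality gives
$$q_t^k\le(q_t^{k'})^{3/4}e^{16\gamma_r^2(t-1)}.$$

Some $k'\le N_r$ has $q_t^{k'}\le1/N_r$. Let $t_r=\lceil\ln N_r/(384\gamma_r^2)\rceil$, which is at most $T$ because $\gamma_r\ge e_{N_r}$. For good $r$ and $t\le t_r$, we obtain
$$\sum_{k\le N_{r+1}}q_t^k\le N_r^{2/3-3/4+1/24}\le2^{-1/24}\le\tfrac{39}{40}.$$
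So the weight $W_t^r$ on the actions with gap above $\gamma_r/2$ has mean at least $1/40$. Define
$$y=\sum_{r\text{ good}}\gamma_rt_r\gtrsim A,\qquad t^*=\max_{r\text{ good}}t_r,\qquad Y=\frac14\sum_{r\text{ good}}\gamma_r\sum_{t\le t_r}W_t^r.$$
Then $0\le Y\le y/4$ and $\mathbb E[Y]\ge y/160$.

Since $\sum_{r:\gamma_r<2\alpha_k}\gamma_r\le4\alpha_k$, we have $Y\le\sum_{t\le t^*}\sum_kw_t^{\pi(k)}\alpha_k$. Hence $R_{t^*}$ is at least $Y$ plus a centred martingale with second moment at most $t^*$. Also $\sqrt{t^*}\le24y$, because $\gamma_r^2t_r\ge(\ln2)/384$. By (13), $R_{t^*}\ge y/320$ with probability at least $8000^{-2}$. The same holds for some fixed $\pi$, and we take $\delta_0<8000^{-2}$.

**Step 3: regret of order $\sigma\sqrt\Lambda$.** Use the block construction of Section 5 with $T_p=\lceil\Lambda/(100\sigma^2\beta_p^4)\rceil$. Redefining $t^*$ and $y$, we have
$$t^*=\sum_pT_p\le\frac\Lambda{\alpha_2^2}\le T,\qquad y=\sum_p\sqrt{T_p}\ge\frac{\sigma\sqrt\Lambda}{10},\qquad\sum_pT_p\beta_p^2\le\frac\Lambda{100}+\frac\Lambda{256}.$$
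In phase $p$, a live string $z$ has loss $\frac12(\omega_t\oplus z_p)+\frac12\zeta_t^z$, where all $\omega_t$ and $\zeta_t^z$ are independent bits. Under the law $P_x$ these bits are fair, except that $\zeta_t^x$ has mean $\frac12-2\beta_p$. Every other live action then has gap $\beta_p$ and label at most $2^p$. Actions that are not live have gap at least $1/2$. So $P_x$ satisfies the required conditions.

Consider an auxiliary game with law $Q$, in which all bits are fair. In this game, bit $p$ of the surviving string $\hat x$ is set at the end of phase $p$ to the majority value of $\omega_t$ in that phase, with ties set to $0$. On the event $\hat x=x$, the losses are the same functions of the bits as in the game for $x$.

Under $Q$, the agent's loss is at least $t^*/2+M$, where $M$ is a centred martingale with $\|M\|_2\le\sqrt{t^*}/2$. The loss of $\hat x$ is
$$\frac{t^*}2-\frac14\sum_p|S_p|+\frac14S',$$
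where $S_p$ and $S'$ are simple random walks of $T_p$ and $t^*$ steps. Hence
$$R_{t^*}\ge U:=\frac14\sum_p|S_p|-\frac14S'+M.$$
Since $\sqrt{t^*}\le y$, we have $\|U\|_2\le y$. Hölder's inequality and $\mathbb E[S_p^4]\le3T_p^2$ give $\mathbb E|S_p|\ge\sqrt{T_p/3}$, so $\mathbb E[U]\ge y/7$. By (13), for some $x$ the event $\mathcal E=\{R_{t^*}\ge y/14,\ \hat x=x\}$ satisfies $Q(\mathcal E)\ge2^{-d}/196$.

Finally, as laws of the bits,
$$\mathbb E_Q\Big[\frac{dQ}{dP_x}\Big]=\prod_p(1-16\beta_p^2)^{-T_p}\le\exp\Big(22\sum_pT_p\beta_p^2\Big)\le e^{0.31\Lambda}.$$
Cauchy–Schwarz and $d\le\Lambda/4$ give
$$P_x(\mathcal E)\ge Q(\mathcal E)^2e^{-0.31\Lambda}\ge196^{-2}e^{-2\Lambda/3}.$$
This exceeds $\delta$ when $\Lambda\ge32$. The choice $\delta_0=e^{-32}$ therefore serves in both Step 2 and Step 3. $\square$
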